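# When does the initial-value problem for non-linear programming have a unique solution?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Dynamic Optimization Equation (DOE) replaces a Non-linear Programming (NLP) problem by an Initial-value Problem (IVP) that may start from an infeasible point. Its velocity is uniquely defined, and its trajectory has been taken to be unique too. We show that two infinitely differentiable trajectories can leave the same point, even for a strongly convex objective and independent affine constraints. We then determine when this can happen. The Gram matrix of the Inequality Constraints (IECs) defines finitely many oblique projections. If a product of them has spectral radius above one, some smooth problem with that Gram matrix has several trajectories. Otherwise, apart from a null set of threshold matrices, every such problem has locally just one. Branching requires three IECs and non-analytic data. With $m$ IECs, it is impossible for condition numbers up to $1+2/\sqrt m$, but occurs at $1+O(\log m/\sqrt m)$.

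**Keywords** Non-linear programming; Dynamic optimization equation; Initial-value problem; Uniqueness; Oblique projections

**Subject classification codes** 90C30; 34A36; 90C33

## 1. Introduction

Dynamic methods compute a solution of a Non-linear Programming (NLP) problem by integrating a differential equation. We consider the following problem with Equality Constraints (ECs) and Inequality Constraints (IECs).

***Problem 1*:** Minimize $f(\theta)$ over $\theta\in\mathbb R^n$ subject to

$$g(\theta)\le 0,\qquad h(\theta)=0,$$

where $f$ and the vector functions $g,h$ are of class $C^2$.

Equations for the ECs go back to Tanabe [2] and Yamashita [3]. Zhang, Liao, Kong and He [1] treat the IECs without slack parameters and allow infeasible initial points. Their Dynamic Optimization Equation (DOE) forces each violation to decay exponentially and ignores the strictly satisfied IECs. Its right-hand side is therefore discontinuous, and the usual uniqueness theorem for the Initial-value Problem (IVP) does not apply. Muehlebach and Jordan [4] study the same equation with scalar gains, and their Proposition 2 asserts uniqueness from every initial point. Allibhoy and Cortés [5] remove the discontinuity by imposing all IECs, which gives a different equation.

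From a feasible point, the DOE is a projected gradient flow, whose uniqueness is known under regularity assumptions [6]. Stewart [7] proves uniqueness for a class of index-one differential variational inequalities with a symmetric positive-definite matrix. Non-symmetric matrices admit counterexamples, as found by Mandelbaum (see [8]) and by Bernard and El Kharroubi [9]. The matrix of the DOE is symmetric and positive-definite. At an infeasible point, however, constraints on the position and on the velocity act together, and these results do not cover that mixture.

This paper asks for which constraint geometries the IVP determines its trajectory. The contributions are as follows. i) Trajectories can branch under the assumptions of [4], which disproves the uniqueness assertion there. For non-convex objectives, even the computed minimizer can be undetermined on an open set of initial points. ii) A condition on the Gram matrix of the IECs gives uniqueness and a Lipschitz estimate for general non-linear problems. iii) This condition is also necessary, outside a closed null set of matrices. iv) The smallest number of IECs that permits branching is found exactly. The smallest excess of the condition number over one is found up to a logarithmic factor.

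Several tools are borrowed. Recovering two solutions from the positive and negative parts of their difference is Mandelbaum's device [8]. Norms adapted to oblique projections come from work on the Skorokhod problem [10, 11], and their relation to orbit length is studied in [12]. The contrast between smooth and analytic data has a precedent in Ballard's work on impacts [13].

Section 2 presents the preliminaries. Section 3 constructs branching solutions, and Section 4 proves uniqueness and the sharpness of the criterion. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### *2.1. The DOE*

Fix a symmetric positive-definite gain $K$, a positive-definite gain $K_h$, and numbers $k_i>0$. Let $V(\theta)$ solve the quadratic program

$$
\begin{aligned}
\min_v\quad &\Psi(\theta,v)=f_\theta^{\mathrm T}v+\tfrac12v^{\mathrm T}K^{-1}v\\
\text{subject to}\quad &h_\theta v+K_hh=0,\\
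&(g_i)_\theta^{\mathrm T}v+k_ig_i\le0\quad\text{whenever }g_i(\theta)\ge0 .
\end{aligned}\tag{1}
$$

This is problem (67) of [1]. A *solution* of the DOE is an absolutely continuous curve with $\dot\theta=V(\theta)$ for almost every time $\tau$.

Fix a point $\theta_0$. The index sets of its violated and activated IECs are

$$A=\{i\mid g_i(\theta_0)>0\},\qquad B=\{j\mid g_j(\theta_0)=0\},\qquad m=|A|+|B|.$$

**Assumption 2.1:** The gradients of the ECs and of the IECs in $A\cup B$ are linearly independent at $\theta_0$.

This assumption is kept throughout. Let $\mathbb U$ be a small ball about $\theta_0$ on which the independence and all strict signs of the IECs persist. The IECs outside $A\cup B$ play no role there and are omitted. The letters $c,C$ denote positive constants that may change from line to line.

**Proposition 2.1:** *A local solution starts from every point of $\mathbb U$.*

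***Proof:*** Let $\varphi(\theta)$ be the optimal value of (1). It is upper semicontinuous, because nearby points impose no additional IECs and the value for each fixed index set is continuous.

Let $F(\theta)$ consist of the vectors $v$ with $\Psi(\theta,v)\le\varphi(\theta)$ that satisfy the equalities of (1) and the inequalities for which $g_i(\theta)>0$. This map is locally bounded, with a closed graph and non-empty convex values. Such an inclusion $\dot\theta\in F(\theta)$ has local solutions [15, §7]. Along one of them, $\dot g_i=0$ almost everywhere on $\{g_i=0\}$. Thus $\dot\theta$ is almost everywhere feasible for (1), and hence optimal. □

### *2.2. Complementarity form*

Let $V_0$ be the solution of (1) without the IECs, and put

$$\tilde K=K-Kh_\theta^{\mathrm T}(h_\theta Kh_\theta^{\mathrm T})^{-1}h_\theta K,\qquad G(\theta)=g_\theta\tilde Kg_\theta^{\mathrm T}.$$

We call the symmetric positive-definite matrix $G=G(\theta_0)$ the *Gram matrix*. Let $\pi$ be the multiplier of the IECs, and let $w_i=-(g_i)_\theta^{\mathrm T}V-k_ig_i$. The optimality conditions of (1) are

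$$V=V_0-\tilde Kg_\theta^{\mathrm T}\pi,\qquad w=q(\theta)+G(\theta)\pi,\tag{2}$$

$$\pi_i\ge0,\quad \pi_iw_i=0,\quad w_i\ge0\ \text{ if }g_i\ge0,\quad \pi_i=0\ \text{ if }g_i<0,\tag{3}$$

where $q=-g_\theta V_0-\operatorname{diag}(k)g$. The coefficients in (2) are Lipschitz on $\mathbb U$. The multiplier is bounded there, since $\pi^{\mathrm T}G(\theta)\pi=-q^{\mathrm T}\pi$.

A satisfied IEC stays satisfied, because $g_j$ decreases whenever it is positive. Hence, along a solution starting with $g_B\le0$, the vector $z=-g_B$ obeys

$$z_j\ge0,\qquad \pi_jz_j=0,\qquad \dot z_j=w_j-k_jz_j\qquad(j\in B).\tag{4}$$

### *2.3. Projections of the Gram matrix*

For $J\subseteq A$ and $j\in B$, define on $\mathbb R^B$

$$S^J=G_{BB}-G_{BJ}G_{JJ}^{-1}G_{JB},\qquad r_{j,J}=\frac{S^Je_j}{S^J_{jj}},\qquad P_{j,J}x=x-x_jr_{j,J}.\tag{5}$$

Each $S^J$ is positive-definite, and $P_{j,J}$ projects onto $\{x_j=0\}$. We call $P_{j,J}$ a *letter* with *index* $j$. Applied to $x$, it makes a step of *size* $|x_j|$. A *word* is a finite sequence of letters, and its *length* from $x$ is the sum of the successive step sizes. Let $N(x)$ be the supremum of the lengths of all words from $x$.

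**Definition 2.1:** For the given partition $(A,B)$, the matrix $G$ is *dissipative* if $N$ is finite everywhere. It is *expansive* if some product of letters has spectral radius greater than one.

In the dissipative case, $N$ is a norm, being a finite supremum of seminorms with $N(x)\ge\max_j|x_j|$. Prefixing a letter to a word gives

$$N(P_{j,J}x)\le N(x)-|x_j|.\tag{6}$$

The two properties are therefore mutually exclusive.

**Lemma 2.1:** *Let $y=G\mu+e$, and suppose that $d\in[0,1]^A$ satisfies*

$$d_iy_i+(1-d_i)\mu_i=0\qquad(i\in A).\tag{7}$$

*There are convex weights $c_J$, depending only on $G$ and $d$, such that*

$$\Big|y_B-\sum_Jc_JS^J\mu_B\Big|\le C|e|,\qquad |\mu|\le C(|\mu_B|+|e|).$$

*Here $C$ depends only on $G$. If all $d_i<1$, then $c_\emptyset>0$.*

***Proof:*** Regard (7) as a linear system for $\mu_A$. When $d$ is the indicator of $J$, its solution $\mu_A^J$ equals $-G_{JJ}^{-1}(G_{JB}\mu_B+e_J)$ on $J$ and zero elsewhere. In general, the $i$-th equation is affine in $d_i$. The determinant of the system is therefore $\sum_Jp_J>0$, where

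$$p_J=\det G_{JJ}\prod_{i\in J}d_i\prod_{i\in A\setminus J}(1-d_i).$$

Expanding the numerators in Cramer's rule in the same way gives $\mu_A=\sum_Jc_J\mu_A^J$, with $c_J=p_J/\sum_{J'}p_{J'}$. Substitution proves the assertions. □

A suitable $d$ exists whenever $\mu_iy_i\le0$ for all $i\in A$.

We also use the following consequence of the Berger–Wang theorem and the existence of extremal norms.

**Lemma 2.2** [16, Chapter 2]**:** *Suppose that a finite set of real matrices has no common non-trivial invariant subspace and that all its products have spectral radius at most one. Then these products are uniformly bounded.*

### *2.4. Motivation*

Suppose that one of two nearby solutions touches the wall $g_j=0$. The wall's reaction moves the difference of their $z$-vectors along $r_{j,J}$, where $J$ consists of the violated IECs that are binding in (1). For fixed $J$, the resulting projections are orthogonal in the metric $(S^J)^{-1}$ and cannot increase the distance. But $J$ can change while all the violated IECs remain violated. Projections that are orthogonal in different metrics can have an expanding product, and infinitely many repetitions can separate two solutions that start together.

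## 3. DOE with several solutions

### *3.1. Branching for convex problems*

**Theorem 3.1:** *For every expansive $G$, there is an instance of Problem 1 with a strongly convex $C^\infty$ objective and independent affine constraints, and a point with Gram matrix $G$, from which two $C^\infty$ solutions start. Both satisfy the DOE at every $\tau\ge0$, and they differ at arbitrarily small times. All gains may be taken to be identities.*

***Proof:*** We first construct the difference of the solutions. Let a product $W$ of letters have an eigenvalue $\lambda$ with $|\lambda|>1$. Choose an eigenvector $v$ with $\operatorname{Re}v\ne0$. The points $\operatorname{Re}(\lambda^{-l}v)$ are non-zero, tend geometrically to zero, and form a backward orbit of $W$.

Join them by the individual projection steps. Divide each step into at most $|B|+1$ pieces, each lying in a closed orthant. Numbering the vertices backwards from $x^0=\operatorname{Re}v$, we obtain

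$$x^l=x^{l+1}+t_lr_{j_l,J_l},\qquad |x^l|+|t_l|\le C\beta^l,\qquad \beta<1.$$

Every point $x$ on piece $l$ satisfies $t_lx_{j_l}\le0$.

Let $u^l\in\mathbb R^m$ be supported on $J_l\cup\{j_l\}$, with $(Gu^l)_{J_l}=0$ and $u^l_{j_l}=1/S^{J_l}_{j_lj_l}$. Then $(Gu^l)_B=r_{j_l,J_l}$. Let $b_l\ge0$ be rescaled copies of one smooth bump, with integral one and compact support in $(\frac1{l+2},\frac1{l+1})$. Set

$$\mu(\tau)=\sum_{l\ge0}t_lb_l(\tau)u^l,\qquad D(\tau)=\int_0^\tau G\mu.$$

The curve $D_B$ traverses the polygon and equals $x^0$ for $\tau\ge1$. By construction,

$$\mu_jD_j\le0\quad(j\in B),\qquad \mu_i\dot D_i=0\quad(i\in A).\tag{8}$$

Write $[a]_\pm=\max(\pm a,0)$ componentwise, and define

$$\Lambda^\pm=[\mu]_\pm,\qquad X_B^\pm=[D_B]_\pm,\qquad X_A^\pm=\int_0^\tau[\dot D_A]_\pm.$$

On each time interval, the components inside the brackets do not change sign and are constant near the endpoints. Their derivatives of any fixed order are bounded by a polynomial in $l$ times $\beta^l$. Hence $\Lambda^\pm$ and $X^\pm$ are $C^\infty$ on $\mathbb R$ and vanish for $\tau\le0$. Since $X^+-X^-=D$, the function

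$$\phi=\dot X^+-G\Lambda^+=\dot X^--G\Lambda^-$$

is well defined. It is smooth and supported in $[0,1]$.

We now realize $\phi$ in an NLP problem. Take $\theta=(\xi,\zeta)\in\mathbb R^m\times\mathbb R$ and

$$g=-\xi,\qquad h=\zeta,\qquad K=\operatorname{diag}(G,1),\qquad K_h=k_i=1.$$

Let $b(\zeta)=\zeta\phi(-\log\zeta)$ for $\zeta>0$, and $b=0$ otherwise. Let $\chi$ be smooth, compactly supported, and equal to one on $[-10,10]^m$. Define

$$f(\xi,\zeta)=\tfrac12\xi^{\mathrm T}G^{-1}\xi+\tfrac12\zeta^2-\varepsilon\chi(\xi)\,\xi^{\mathrm T}G^{-1}b(\zeta).\tag{9}$$

The last term is smooth and compactly supported, so $f$ is strongly convex for small $\varepsilon>0$. With $\mathbf 1_A$ the indicator vector of $A$, consider

$$\zeta=e^{-\tau},\qquad \xi^\pm=e^{-\tau}(-\mathbf 1_A+\varepsilon X^\pm),\qquad \pi^\pm=\varepsilon e^{-\tau}\Lambda^\pm.$$

Both curves start at $(-\mathbf 1_A,1)$, where the partition is $(A,B)$ and the Gram matrix is $G$. For small $\varepsilon$, they stay where $\chi=1$ and $\xi_A<0$. Differentiation gives

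$$\dot\xi^\pm=-Gf_\xi+G\pi^\pm,\qquad w^\pm=\varepsilon e^{-\tau}\dot X^\pm,$$

so (2) holds.

It remains to check (3). For $i\in A$, we have $w_i^\pm\ge0$, and (8) gives $\pi_i^\pm w_i^\pm=0$. For $j\in B$, (8) gives $\pi_j^\pm=0$ wherever $X_j^\pm>0$. Wherever $X_j^\pm=0$, this smooth non-negative function has derivative zero, so $w_j^\pm=0$. Both curves therefore solve the DOE at every time. They differ at the non-zero vertices of the polygon.

Finally, the substitution $\xi=G^{1/2}\tilde\xi$ turns $K$ into the identity and preserves the Gram matrix. □

**Remark 3.1:** Example 5.1 exhibits an expansive matrix. Adding the bounds $\xi_i\le2$ makes the feasible set compact without affecting the two solutions. The gradients of the activated and violated constraints remain independent at every point. All standing assumptions of [4] then hold, so the uniqueness assertion in its Proposition 2 is false. The example does not contradict the convergence assertions of that proposition.

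### *3.2. Effect on the computed minimizer*

Branching does not require a specially chosen initial point, and it can change the limit.

**Corollary 3.1:** *For every expansive $G$, there is a $C^\infty$ problem with independent affine constraints of Gram matrix $G$, and a non-empty open set of initial points, each admitting two solutions that converge to different strict local minimizers.*

***Proof:*** Add $-\gamma(\tau)G\mathbf 1_B$ to $\phi$, where $\gamma\ge0$ is a non-zero smooth bump supported in $(-1,0)$. Start with $e<\zeta<e^2$, shift time so that $\zeta=e^{-\tau}$, and write $\xi=\zeta(-\mathbf 1_A+\varepsilon X)$ and $\pi=\varepsilon\zeta\Lambda$. Let the initial $X$ be small, with $X_B>0$.

For $\tau<0$, the solutions supplied by Proposition 2.1 satisfy $\dot X=Gv$ and $\Lambda^{\mathrm T}\dot X=0$, where $v=\Lambda-\gamma\mathbf 1_B$. Therefore

$$v^{\mathrm T}Gv=-\gamma\sum_{j\in B}\dot X_j.$$

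This gives $|\dot X|\le C\gamma$, so the solutions extend to $\tau=0$. The sum $\sum_BX_j$ is non-increasing. While some $X_j$ with $j\in B$ is positive, we have $v_j=-\gamma$, and the sum decreases at rate at least $\lambda_{\min}(G)\gamma$. Thus $X_B(0)=0$ for small initial $X$. Both $X(0)+X^+$ and $X(0)+X^-$ then continue the solution.

Now add a free parameter $u$ with unit gain, and add to the objective

$$\tfrac14(u^2-1)^2-u\,\psi(\zeta)\,\omega\big(\xi_B/(\varepsilon\zeta)\big).$$

Here $\psi\ge0$ is a non-zero smooth bump supported in $(e^{-3},e^{-2})$, and $\omega$ is smooth and equals $\pm1$ near the distinct points $[x^0]_\pm$. The motion of $(\xi,\zeta)$ on the two branches is unchanged, while $\dot u=u-u^3\pm\psi(e^{-\tau})$. For every sufficiently small initial $u$, the branches converge to the strict local minimizers $(0,0,\pm1)$. □

## 4. DOE with a unique solution

### *4.1. Lyapunov function for two solutions*

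**Theorem 4.1:** *Suppose that $G$ is dissipative and $\mathbb U$ is sufficiently small. Any two solutions in $\mathbb U$ starting with $g_B\le0$ satisfy*

$$|\theta^1(\tau)-\theta^2(\tau)|\le Ce^{C\tau}|\theta^1(0)-\theta^2(0)|.$$

*In particular, the solution from $\theta_0$ is locally unique.*

***Proof:*** Denote the differences of $\theta,\pi,w,z$ by $\delta,\mu,y,D$, respectively. From (2),

$$y=G\mu+e,\qquad |e|\le\eta|\mu|+C|\delta|,\qquad |\dot\delta|\le C(|\mu|+|\delta|),\tag{10}$$

where $\eta$ tends to zero with the radius of $\mathbb U$. Conditions (3) and (4) give $\mu_iy_i\le0$ on $A$ and $\mu_jD_j\le0$ on $B$. By Lemma 2.1,

$$\dot D=\sum_Jc_JS^J\mu_B+O(|e|+|\delta|).\tag{11}$$

Fix a time at which these relations hold and $N(D)$ is differentiable. Choose $\sigma\in\{\pm1\}^B$ with $\sigma_jD_j\ge0$ and $\sigma_j\mu_j\le0$. For $t>0$, the point $x=D+t\sigma$ has the strict signs $\sigma$. By (6), every subgradient $\nu$ of $N$ at $x$ satisfies

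$$-x_j\nu^{\mathrm T}r_{j,J}\le N(P_{j,J}x)-N(x)\le-|x_j|.$$

Passing to a limit as $t\downarrow0$, we obtain one subgradient $\nu$ at $D$ with $\sigma_j\nu^{\mathrm T}r_{j,J}\ge1$ for all $j,J$.

The function $N(D(\cdot))-\nu^{\mathrm T}D(\cdot)$ is minimal at the chosen time. Hence (11) gives

$$\frac{\mathrm dN(D)}{\mathrm d\tau}=\nu^{\mathrm T}\dot D\le-c|\mu_B|+C(|e|+|\delta|).$$

For small $\eta$, Lemma 2.1 and (10) bound the right side by $-c|\mu|+C|\delta|$. Thus $E=N(D)+c_1|\delta|$ satisfies $\dot E\le CE$ when $c_1>0$ is small. Since $E$ is comparable to $|\delta|$, Gronwall's inequality completes the proof. □

### *4.2. Sharpness of the criterion*

Excluding expansion will give bounded orbits, whereas Theorem 4.1 needs orbits of finite length. The next lemma bridges this gap by mixing the letters with the orthogonal projections $O_j=P_{j,\emptyset}$. For purely orthogonal families, finite length is known [17].

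**Lemma 4.1:** *Suppose that the products of the letters (5) are bounded, and fix $0<\gamma<1$. Consider a finite family of new letters*

$$Q=\gamma O_j+(1-\gamma)P,\qquad P\in\operatorname{conv}\{P_{j,J}\mid J\subseteq A\}.\tag{12}$$

*Then every word in the new letters has length at most $C|x|$ from $x$.*

***Proof:*** We may include the $O_j$ among the new letters. A *$U$-word* is a word with indices in $U\subseteq B$. Under such a word, $x_U$ evolves independently of the other coordinates and determines all step sizes.

On $\mathbb R^U$, the $O_j$ are orthogonal projections for the metric $G_{UU}^{-1}$. There is also a norm $\|\cdot\|$ in which all old and new letters are non-expansive: take the supremum of $|Wx_U|$ over products $W$ of old letters acting on $\mathbb R^U$, including the identity.

We prove three statements by induction on $|U|$.

(a) Every $U$-word has length at most $C|x_U|$.

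(b) For each $\eta>0$ there is $L$ with the following property. In every $U$-word, one can replace at most $L$ letters by the $O_j$ of the same index so that, for all $x$, the unreplaced letters have total step size at most $\eta|x_U|$.

(c) For a word in the $O_j$ using exactly the indices in $U$, the sum of squared step sizes is at least $c|x_U|^2$.

The case $U=\emptyset$ is trivial. Assume the statements for all proper subsets of $U$.

For (c), let $s^2$ be the sum of squared step sizes, and let $j$ be the last index to appear for the first time. Applied to the preceding prefix, (c) gives $|x_{U\setminus\{j\}}|\le Cs$. By (a), this prefix changes $x_j$ by at most $Cs$. The next step has size at most $s$, so $|x_j|\le Cs$. This proves (c). By Pythagoras' theorem, all such products contract the orthogonal metric by a common factor $\kappa<1$.

Cut a general $U$-word into *rounds*, which are successive shortest segments containing every index of $U$, and an incomplete remainder. Each round is a word on a proper subset followed by one letter. Thus (a) and (b) hold for a single round and for the remainder. By non-expansiveness, (b) holds for words with at most $p$ rounds, with $L$ depending on $p$ and $\eta$.

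Let $W$ be the product of $p$ rounds, and $W^0$ the product after these replacements. Each unreplaced letter satisfies $|Qy-O_jy|\le C|y_j|$. Telescoping against the entirely orthogonal product gives

$$\|W^0\|\le C(\kappa^p+\eta),\tag{13}$$

with $C$ independent of $p$ and $\eta$. Choose these parameters so that $\|W^0\|\le\frac12$.

In $W$, expand only the letters selected for replacement, using (12). This writes $W$ as a convex combination of non-expansive maps in which $W^0$ has weight at least $\gamma^L$. Hence

$$\|W\|\le1-\tfrac12\gamma^L.$$

The norm of $x_U$ therefore decays geometrically with the number of rounds. Summing the lengths of the rounds proves (a).

To prove (b) for longer words, make the replacements in the first $p$ rounds only. By (a) and (13), all later steps contribute at most $C(\kappa^p+\eta)|x_U|$. This can be made arbitrarily small, which completes the induction. □

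Let $E_A$ be the diagonal matrix with ones on $A$ and zeros on $B$.

**Theorem 4.2:** *If $A$ or $B$ is empty, $G$ is dissipative. Otherwise there is a finite threshold $s_*$ such that the positive-definite matrices $G+sE_A$ are expansive for $s<s_*$ and dissipative for $s>s_*$. The first range may be empty. The matrices that have neither property form a relatively closed set of Lebesgue measure zero.*

***Proof:*** The case $B=\emptyset$ is trivial. If $A=\emptyset$, the letters are the $O_j$, and Lemma 4.1 applies.

Suppose that $G$ is not expansive. We first show that its products are bounded. Join $j,l\in B$ when $S^J_{jl}\ne0$ for some $J$. The letters are block diagonal with respect to the connected components, so it suffices to consider one component.

Let $\mathbb W$ be a non-zero common invariant subspace of that block. Let $U$ consist of the coordinates that do not vanish identically on $\mathbb W$. For $j\in U$, invariance gives $S^Je_j\in\mathbb W\subseteq\mathbb R^U$ for every $J$. Connectedness forces $U$ to be the whole component, and the columns $S^\emptyset e_j$ then span the block. There is thus no non-trivial invariant subspace, and Lemma 2.2 gives boundedness.

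Now fix $s>0$ and $J\subseteq A$. Given $\mu_B$, choose $\mu_A$ supported on $J$ with $((G+sE_A)\mu)_J=0$. Then (7) holds with $e=0$, with $d_i=1/(1+s)$ on $J$, and with $d_i=0$ elsewhere. Lemma 2.1 yields

$$S^J(G+sE_A)=\sum_{J'}c_{J'}S^{J'}(G),\qquad c_\emptyset>0.$$

After normalizing columns, all letters of $G+sE_A$ have the form (12) for a common $\gamma>0$. By Lemma 4.1, $G+sE_A$ is dissipative.

Next, if each $r_{j,J}$ is changed by less than $\frac12$ in the norm $N$, inequality (6) survives with $\frac12|x_j|$ in place of $|x_j|$. Finite length is therefore stable under small changes of the letters. As $s\to\infty$, the letters tend to the $O_j$, so $G+sE_A$ is dissipative for large $s$.

We may now take $s_*$ to be the infimum of the $s$ for which $G+sE_A$ is positive-definite and not expansive. Both properties are open, and the remaining set meets each line in direction $E_A$ at most once. Fubini's theorem shows that it is null. □

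Theorems 3.1, 4.1 and 4.2 together answer the question.

**Corollary 4.1:** *Fix $(A,B)$. For every $G$ outside the null set of Theorem 4.2, the following are equivalent.*

*i) Every $C^2$ problem with Gram matrix $G$ at its initial point has a locally unique DOE solution.*

*ii) The same holds for every strongly convex $C^\infty$ problem with affine constraints and Gram matrix $G$.*

*iii) Every product of the projections (5) has spectral radius at most one.*

### *4.3. Discussion*

The criterion does not involve the decay gains $K_h$ and $k_i$, so tuning them cannot secure uniqueness through Theorem 4.1. The gain $K$ does matter, since it determines $G$. Uniqueness can also be recovered by restricting the data. The proof below starts from a power-series solution, as in [13, 14].

**Proposition 4.1:** *If $f,g,h$ are real analytic near $\theta_0$, the solution from $\theta_0$ is locally unique, whatever $G$ is.*

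***Proof:*** Order formal series in $\tau$ by their leading coefficients. For a formal curve $y$ with $y(0)=\theta_0$, consider

$$\pi\ge0,\qquad w=q(y)+G(y)\pi\ge0,\qquad \pi^{\mathrm T}w=0.$$

By Tarski's transfer principle, this positive-definite complementarity problem has a unique solution over the real closure of $\mathbb R((\tau))$. On its support $I$, the solution is $-G_{II}(y)^{-1}q_I(y)$, so it is a power series $\pi(y)$.

The inequality $(\pi^1-\pi^2)^{\mathrm T}(w^1-w^2)\le0$ shows that curves agreeing modulo $\tau^p$ have multipliers agreeing modulo $\tau^p$. Picard iteration for $\dot y=V_0-\tilde Kg_\theta^{\mathrm T}\pi(y)$ therefore has a formal fixed point $\bar\theta$. It solves the analytic differential equation obtained by fixing $I$, so it converges. Its associated functions satisfy $\bar\pi,\bar w\ge0$ and $\bar\pi_i\bar w_i=0$ for small $\tau\ge0$.

Let $\theta$ be any solution from $\theta_0$, and put $\mu=\pi-\bar\pi$. By (3) and (4), $\mu_i(w_i-\bar w_i)\le0$ on $A$, and $\mu_j(w_j-\bar w_j)\le-\bar\pi_j\dot z_j$ on $B$. Equation (2) then gives

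$$c|\mu|^2+\sum_{j\in B}\bar\pi_j\dot z_j\le C|\theta-\bar\theta|^2.$$

Set $Y=c\int_0^\tau|\mu|^2+\sum_B\bar\pi_jz_j$. Gronwall's inequality gives $|\theta-\bar\theta|^2\le CY$, and hence

$$\dot Y\le CY+\sum_{j\in B}\dot{\bar\pi}_jz_j.$$

Omit the identically zero $\bar\pi_j$, and let $a_j$ be the orders of vanishing of the others. Suppose that $Y=O(\tau^p)$, which holds for $p=1$. If $a_j<p$, then $\dot{\bar\pi}_j\le((p-1)/\tau+C)\bar\pi_j$. If $a_j\ge p$, then $\dot{\bar\pi}_jz_j=O(\tau^p)$, since $z_j=O(\tau)$. Thus

$$\dot Y\le\Big(\frac{p-1}{\tau}+C\Big)Y+C\tau^p.$$

Integration with the factor $\tau^{1-p}e^{-C\tau}$ gives $Y=O(\tau^{p+1})$. Once $p$ exceeds every $a_j$, the last term is absent, and the same integration gives $Y=0$. Hence $\theta=\bar\theta$. □

## 5. Examples

We first find the smallest number of IECs that permits branching.

**Example 5.1:** If $|B|=1$, every letter is zero and $G$ is dissipative. If $B=\{1,2\}$, put

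$$\alpha_1=\max_{J\subseteq A}\frac{|S^J_{12}|}{S^J_{11}},\qquad \alpha_2=\max_{J\subseteq A}\frac{|S^J_{12}|}{S^J_{22}}.$$

After its first step, an orbit alternates between the coordinate axes. Each return multiplies its size by at most $\alpha_1\alpha_2$, and this factor is attained. Thus $G$ is dissipative exactly when $\alpha_1\alpha_2<1$, and expansive exactly when $\alpha_1\alpha_2>1$.

Take $A=\{3\}$ and

$$G=\begin{bmatrix}1&1&3\\1&3&14\\3&14&d\end{bmatrix},\qquad d>\frac{139}{2}.$$

Here $\alpha_1=1$ and $\alpha_2=(d-42)/(3d-196)$. The matrix is expansive for $d<77$ and dissipative for $d>77$. At $d=70$, the expanding cycle is

$$(1,0)\xrightarrow{P_{1,\emptyset}}(0,-1)\xrightarrow{P_{2,\{3\}}}(2,0).$$

Theorem 3.1 gives branching with three bound constraints and one EC in $\mathbb R^4$. With at most two IECs, either $A=\emptyset$ or $|B|\le1$, so branching is impossible.

This matrix is poorly conditioned. The next example shows that many constraints can cause branching even when they are almost orthogonal.

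**Example 5.2:** *Every $G$ with $\operatorname{cond}(G)\le1+2/\sqrt m$ is dissipative. For all large $m=3k+1$, there is an expansive $G$ with $\operatorname{cond}(G)\le1+C\log m/\sqrt m$.*

***Proof:*** For the first assertion, scale $G$ so that its spectrum lies in $[1,1+2/\sqrt m]$. The off-diagonal part of each column then has Euclidean norm at most $1/\sqrt m$, so $G$ is strictly diagonally dominant. Schur complements and principal submatrices inherit this property. Consequently $\|P_{j,J}x\|_1\le\|x\|_1-c|x_j|$, which gives finite length.

For the second assertion, put $\varepsilon=8\log k/\sqrt k$ and $a=\varepsilon/\sqrt k$. Choose a strictly lower triangular $k\times k$ matrix $H$ with entries $\pm1$ below the diagonal and $\|H\|_2\le C\sqrt k$. Independent random signs satisfy this bound with positive probability [18, Theorem 4.4.5]. Set

$$M=(I+aH)(I+aH)^{\mathrm T}=I+O(\varepsilon).$$

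For large $k$, we have $M_{jj}\le2$.

We first show that the steps $x\mapsto x-x_jMe_j/M_{jj}$ have long orbits. Let $L_i$ be the supremum of the lengths from $e_i$ using indices at most $i$. Cyclic sweeps over $1,\dots,l$ drive the first $l$ coordinates geometrically to zero, since they are Gauss–Seidel iterations for a positive-definite matrix.

Start at $e_i$ and apply step $i$. For $l<i$, clearing the first $l-1$ coordinates with these indices leaves coordinate $l$ equal to $\pm a/M_{ii}$. Indeed, the relevant entry of the Schur complement is $aH_{il}$, by the triangular factorization of $M$. We can then follow a nearly longest word for $L_l$, clear the first $l$ coordinates, and proceed to $l+1$. Finite sweeps approximate each clearing as closely as required. Therefore

$$L_i\ge1+\frac a2\sum_{l<i}L_l,\qquad\text{so}\qquad L_k\ge\Big(1+\frac a2\Big)^{k-1}\ge\frac{k^4}{2}\tag{14}$$

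for large $k$.

We now use violated IECs to turn this length into growth. Let $U=\{1,\dots,k\}$, $B=\{0\}\cup U$ and $A=U\times\{\pm1\}$. Define a symmetric $G$ by

$$G_{AA}=I,\quad G_{UU}=M+\varepsilon^2I,\quad G_{00}=1+a^2,\quad G_{j,(j,\sigma)}=\varepsilon,\quad G_{0,(j,\sigma)}=\sigma a,$$

with all other entries zero. Then $\|G-I\|_2=O(\varepsilon)$, which gives positive-definiteness and the stated condition number.

For either sign $\sigma$, the letter $P_{j,\{(j,\sigma)\}}$ performs step $j$ above on $x_U$. It also adds $\sigma a\varepsilon x_j/M_{jj}$ to $x_0$. By (14), choose a word of length at least $k^4/3$ from $e_k$, and follow it by cyclic sweeps. Choose every $\sigma$ so that the increment of $x_0$ along this orbit is non-negative. The products converge, and their limit maps $e_k$ to $te_0$ with $t\ge a\varepsilon k^4/6$.

Finally, $P_{0,\{(k,1)\}}e_0=a\varepsilon e_k$. Appending this letter gives a limiting product with an eigenvalue at least $a^2\varepsilon^2k^4/6>1$. By continuity of the spectral radius, a finite product has spectral radius greater than one. □

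## 6. Concluding remarks

Transforming an NLP problem into an IVP need not determine a trajectory, even with smooth, strongly convex data and independent affine constraints. The cause is the interaction between activated and violated IECs. Outside a null set of Gram matrices, the spectral radii of products of the projections (5) decide whether branching is possible. For two activated IECs, the test reduces to one explicit inequality.

The threshold matrices of Theorem 4.2 are not classified here, and the logarithmic gap in Example 5.2 remains open. The uniqueness results also assume independent constraint gradients, so they do not cover the dependent constraints for which [1] introduces the pseudo-inverse.
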